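# Differential Transcendence of the Optimal Controllers in Witsenhausen's Counterexample with Small Control Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Li showed that an optimal encoder in Witsenhausen's counterexample is either linear or not tame. Neither this result nor its later refinements exclude general implicit formulas or nonlinear differential equations. We prove that neither optimal controller satisfies an algebraic differential equation on any interval, provided that the source standard deviation $\sigma$ exceeds $\frac12$ and the control weight $k$ is at most an explicit $k_d(\sigma)>0$. This region contains the classical point $(\sigma,k)=(5,0.2)$. The condition on $\sigma$ cannot be weakened. Larger weights in the nonlinear region remain open.

## 1 Introduction

Witsenhausen's problem of 1968 [1] asks two controllers to steer a Gaussian state to zero when the second sees only a noisy version of what the first has done. The encoder moves $X_0\sim\mathcal N(0,\sigma^2)$ to $X_1=f(X_0)$. The decoder observes $Y=X_1+N$, where $N\sim\mathcal N(0,1)$ is independent of $X_0$. An optimal pair minimizes

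$$J_{k,\sigma}(f,g)=k^2\,\mathbb E(X_1-X_0)^2+\mathbb E(X_1-g(Y))^2 \tag{1}$$

over all Borel policies.

Lu and Li [2] found the curve $k=k_c(\sigma)$ on and above which the optimal pair is linear. The threshold is zero for $\sigma\le\frac12$ and then increases to $2$. Below the curve, they showed that no optimal encoder is *tame*, that is, definable in an o-minimal expansion of the real field.

We ask how far this obstruction can be strengthened. By itself it does not exclude a formula, since $x+\sin x$ and the uniform quantizer are not tame either. Nor can it be localized. The optimal decoder is analytic and the optimal encoder is the largest minimizer of an analytic function, so on bounded intervals both are definable in the o-minimal structure $\mathbb R_{\rm an}$.

We therefore use differential algebra. A function $\psi$ is *differentially algebraic* on an interval if $P(x,\psi,\psi',\dots,\psi^{(r)})=0$ there for some nonzero complex polynomial $P$. The elementary functions, the error function, Bessel and theta functions, the Lambert function and the Painlevé transcendents all have this property. Among analytic functions, it is preserved by arithmetic, composition, integration and functional inversion [6, 7].

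### 1.1 Contributions

Our main result (Theorem 1) holds in the region

$$\sigma>\tfrac12,\qquad 0<k\le k_d(\sigma):=\tfrac12\sqrt{1-r_\sigma^2}, \tag{2}$$

where $r_\sigma\in(0,1)$ solves $r_\sigma(1+r_\sigma)=1/\sigma$. **Under (2), neither controller of any optimal pair is differentially algebraic on any interval.** Thus no piece of either controller, however short, can be built from the functions and operations above (Corollary 1).

We have $k_d(5)\approx0.49$, and $k_d(\sigma)\to\frac12$ as $\sigma\to\infty$. The region covers every $\sigma$ for which nonlinear control is optimal at some weight. It does not cover $k_d(\sigma)<k<k_c(\sigma)$.

The proof uses the fact that an equation valid on one interval continues analytically into the tails. We locate a sequence of distant jumps and find the exact limiting shape of the step after each one (Lemmas 2–4).

For the encoder, the complex zeros of the observation density near a jump produce an exponential series. Its coefficients are Gaussian in the exponents, which a differential equation does not allow (Lemmas 5–7). For the decoder, a differential equation would force the limiting shape of the step to be algebraic, whereas it is exponential (Lemmas 8 and 9).

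### 1.2 Related Work

Wu and Verdú [3] proved that an optimal encoder has a real analytic left inverse $h$. The closest results to ours are those of Etesami and Touri [4]. They show that a non-affine optimal encoder cannot be built, on any interval, from single-valued analytic functions with countably many singularities by arithmetic, composition, differentiation, integration and polynomial equations. For the decoder they exclude real exponential-logarithmic expressions, including antiderivatives, on half-lines.

They also report a result of Ganz [4, §1.4]. It states that neither controller is elementary, and that neither continues analytically along all paths avoiding a finite set.

These results hold throughout the nonlinear region, and the class in [4] contains functions, such as the Gamma function, that are not differentially algebraic. However, they do not cover general functional inversion or nonlinear differential equations. Inversion matters here because the encoder arises as the inverse of $h$. Etesami and Touri note that expressions containing the Lambert function are outside their theorem, and that it is unknown whether $h$ is elementary [4, Remark 1.10 and §1.4]. Theorem 1 settles both points under (2).

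The existence of jumps is not new. Results of Zhang and Ganz on infinitely many jumps are described in [4, §1.4], and Quartz et al. [5] describe the central steps at the classical point. We need finer information, which we obtain by extending the tail modification of [2, Lemma 4].

The algebraic arguments also have classical sources. Lemma 6 combines Ostrowski's argument on the exponents of Dirichlet series [7] with a coefficient bound of Maillet type, as in [8, 9]. Lemma 8 is an algebraic form of the principle, familiar from resurgence [11], that exponentially small corrections solve the linearized equation. We take limits in Robinson's field of asymptotic numbers [10].

## 2 Tail Structure

**Notational Convention.** Fix an optimal pair $(f,g)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\varphi_\sigma$ be the density of $X_0$. Put

$$M(y)=\mathbb E\,e^{yX_1-X_1^2/2},\qquad R(u)=\mathbb E(u-g(u+N))^2,\qquad h(u)=u+\frac{R'(u)}{2k^2}.$$

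The density of $Y$ is $p=\varphi M$. The positive constants $C$ and $\kappa$ may change between occurrences.

**Lemma 1** ([3], [2, Lemma 2 and its proof], [4, §2]). *The functions $M$ and $R$ are entire. After modification on null sets, the following hold.*

1. *$g=M'/M$, $g'(y)=\operatorname{Var}(X_1\mid Y=y)$, and $|g(y)|\le2|y|+C$.*
2. *$f$ is nondecreasing and right-continuous, and $|f(x)-x|\le|x|/\sqrt{1+k^2}+C$.*
3. *For every $x$, the action $f(x)$ minimizes $k^2(u-x)^2+R(u)$. In particular, $h(f(x))=x$.*

For large $T$, real $y=O(T)$ and complex $|z|\le T^2$, integrating the bound on $g$ gives

$$m_y(z):=\frac{M(y+z/T)}{M(y)}=\mathbb E\big[e^{zX_1/T}\mid Y=y\big],\qquad |m_y(z)|\le e^{C|z|}. \tag{3}$$

In particular, every conditional moment of $X_1/T$ is bounded.

Let $v(x)=\min_u[k^2(u-x)^2+R(u)]$. The function $\sqrt v/k$ is 1-Lipschitz, and $v'=2k^2(x-f(x))$ almost everywhere. Choose $T=T_n\to\infty$ realizing

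$$\omega=\limsup_{x\to+\infty}\frac{\sqrt{v(x)}}{kx}.$$

Along a subsequence, $f(Tx)/T$ converges to a right-continuous nondecreasing function $F$ at its continuity points. Then $\sqrt{v(Tx)}/(kT)\to w(x)$ locally uniformly, and for $x>0$,

$$w(x)^2=2\int_0^x(t-F(t))\,dt,\qquad |F(x\pm)-x|\le w(x)\le\omega x,\qquad w(1)=\omega. \tag{4}$$

Taking the left derivative of $w^2$ at $1$ gives $F(1-)\le1-\omega^2$.

Let $\mathcal G$ be the graph of $F$ with its jumps filled in, and set

$$I(y)=\min_{(x,u)\in\mathcal G}\big[x^2/\sigma^2+(y-u)^2\big].$$

Since $\mathcal G$ is a connected monotone curve through the origin, $I$ is nondecreasing on $[0,\infty)$. The next lemma applies the modification of [2, Lemma 4] without assuming that $F$ is linear.

**Lemma 2.** *If $x>0$ and $0<y<x+w(x)$, then $I(y)<x^2/\sigma^2$.*

*Proof.* Suppose not. After decreasing $x$ slightly, we have $I(y)>x^2/\sigma^2$. Then $w(x)>0$, since otherwise $F(x)=x>y$ and $\mathcal G$ contains a point $(t,y)$ with $0\le t\le x$.

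Choose $b>y$ with $|b-x|<w(x)$. Replace $f$ by $bT$ on $[xT,\infty)$, and replace $g$ by $bT$ on $[yT,\infty)$. Given $X_0\ge xT$, the expected cost falls from $(k^2w(x)^2+o(1))T^2$ to $(k^2(b-x)^2+o(1))T^2$.

On $\{X_0<xT\}$ the cost rises only when $Y\ge yT$, and by at most $C(T^2+X_0^2)$. Finite limit points of $(X_0,X_1)/T$ lie on $\mathcal G$, and $I$ is nondecreasing. Hence $Y\ge yT$ implies

$$X_0^2/\sigma^2+N^2\ge(I(y)-o(1))T^2.$$

The expected increase is therefore at most $e^{-(I(y)-o(1))T^2/2}=o(\mathbb P(X_0\ge xT))$. This contradicts optimality. ∎

**Consequences of Lemma 2.** For $y>0$, let $\mathcal A(y)$ be the set of minimizers defining $I(y)$. A point $(x,u)\in\mathcal A(y)$ has $x\ge0$. It cannot have $F(x)>y$, by (4) and Lemma 2. Hence $u=F(x)\le y$.

By right-continuity, the minimum is thus nearly attained on a source interval of positive length. Laplace's method gives, for $y_n\to y$ and every neighborhood $\mathcal V$ of $\mathcal A(y)$,

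$$\mathbb P\big((X_0,X_1)/T\notin\mathcal V\mid Y=Ty_n\big)\le e^{-\kappa T^2}. \tag{5}$$

Let $G(y)$ be the largest second coordinate in $\mathcal A(y)$. Adding two minimality inequalities shows that every second coordinate in $\mathcal A(y')$ is at least $G(y)$ when $y'>y$.

For $0<y<1+\omega$, Lemma 2 gives $I(y)<\sigma^{-2}$, so all minimizers have $x<1$. Thus

$$G(y)\le1-\omega^2\quad\text{and}\quad y-G(y)<1/\sigma\qquad(0<y<1+\omega). \tag{6}$$

Letting $y\uparrow1+\omega$ yields $\omega(1+\omega)\le1/\sigma$.

We now use (2) to find an action that the decoder recognizes almost without error.

**Lemma 3.** *Assume (2). There are a sequence $T\to\infty$, points $y_*=y_*(T)$, and constants $1<c<2$ and $\gamma,\varepsilon>0$ with the following properties, where $a=f(T)$ and $T'=(1+c)T/2$.*

1. *$a\sim f(T')\sim y_*\sim cT$, $\;a-f(T-)\ge\gamma T/3$, and $R(a)=o(T^2)$.*
2. *Given $Y=y_*$, the event $X_0\ge T$ has probability $\frac12$, and the law of $c-X_1/T$ converges weakly to $\frac12\delta_0+\frac12\mu$. Here $\mu$ is a probability measure with compact support in $[\gamma,2\gamma)$.*
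3. *$\mathbb P(X_0\notin[T,T']\mid Y=(c+\varepsilon)T)\le e^{-\kappa T^2}$.*

*Proof.* Let $U$ be the set of positive limit points of sequences $f(x_n)/T_n$. It is closed in $(0,\infty)$ and contains $F(x)$ for all $x>0$.

Take $u\in U$, and let $x$ be a corresponding limit of $x_n/T_n$. By (4), (5) and Fatou's lemma,

$$(u-G(u))^2\le k^2\big(\omega^2x^2-(u-x)^2\big)\le\frac{k^2\omega^2u^2}{1-\omega^2}\le\frac{\omega^2u^2}4.$$

The last step uses $\omega\le r_\sigma$ and (2). Thus $G(u)\ge\lambda u$ on $U$, where $\lambda=1-\omega/2$. Also $\omega>0$, since otherwise $F(x)=x$ for $x>0$ and $G(u)=\sigma^2u/(1+\sigma^2)<u$.

Put $u_1=\sup(U\cap(0,1+\omega))$ and $c=\min(U\cap[1+\omega,\infty))$. By (6),

$$\lambda u_1\le1-\omega^2<\lambda^2(1+\omega)\le\lambda^2c.$$

So $u_1<\lambda c\le G(c)\le c$. Since $G(c)\in U$, we conclude that $G(c)=c$.

For $y>c$, all second coordinates in $\mathcal A(y)$ lie in $[c,y]$. Hence $\limsup R(Ty)/T^2\le(y-c)^2$. Letting $y\downarrow c$ gives $w(x)\le|c-x|$, and so $F(c\pm)=c$.

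Let $(x_*,c)\in\mathcal A(c)$. For $t<x_*$, minimality gives $F(t)<c$, and hence $F(t)\le u_1$. It follows that $x_*<c$ and $F=c$ on $[x_*,c]$. We can now describe the minimizers near $c$.

- For $y<c$, their second coordinates are at most $u_1$.
- For $y=c$, their second coordinates lie in $[\lambda u_1,u_1]\cup\{c\}$, because $G(u_1)\ge\lambda u_1$.
- For $y$ slightly above $c$, the only minimizer is $(x_*,c)$, because $u>c$ requires $x\ge c>x_*$.

Let $\xi=\min\{x:f(x)\ge(u_1+c)T/2\}$ and $\gamma=c-u_1$. Then $\xi\sim x_*T$, $f(\xi)\sim cT$, and $f(\xi)-f(\xi-)\ge\gamma T/3$ eventually. The bound $w(x_*)\le c-x_*$ gives $R(f(\xi))=o(T^2)$.

By (5) and continuity, there is $y_*\sim cT$ at which $X_0\ge\xi$ has conditional probability $\frac12$. Since $(2-\lambda)u_1<(2-\lambda)\lambda c\le c$, we have $c-\lambda u_1<2\gamma$.

Finally, take $\xi$ as the new $T$ and divide $c$ and $\gamma$ by $x_*$. Lemma 1 gives $c<2$. Along a subsequence, (5) and the description of the minimizers give assertions 2 and 3. ∎

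We fix this sequence for the rest of the paper. The step following the jump is very flat, but it has a definite shape under magnification.

**Lemma 4.** *Assume (2), and put $\ell=a-y_*$. Then $\ell\to\infty$, $\ell=O(\sqrt{\log T})$, and*

$$H_n(z):=\frac{h(a+z/\ell)}T\longrightarrow H(z):=c-(c-1)e^{-z}$$

*locally uniformly on $\mathbb C$. The graph of $f$ over $[T,T']$ is $\{(TH_n(z),\,a+z/\ell):0\le z\le z_n\}$, where $z_n\to\log2$.*

*Proof.* For $y\le y_*$, Lemma 3 gives $g(y)\le g(y_*)\le a-\gamma T/3$. Thus $R(a)\ge\kappa T^2\Phi(-\ell)$, which forces $\ell\to\infty$.

Put $b=f(T')-a=o(T)$. The conditional odds of $X_0<T$ equal $1$ at $y_*$, and their logarithmic derivative in $y$ is at most $-\gamma T/3$. Together with (3), Lemma 3(3) and the monotonicity of $g$, this gives

$$|g(y)-a|\le b+1\qquad\text{for }y_*+T^{-1/2}\le y\le(c+\varepsilon)T.$$

Split $R(u)=\int\varphi(u-y)(u-g(y))^2dy$ at $y_*+T^{-1/2}$ into a left part $R_1$ and a right part $R_2$. For $|u-a|\le\log T$ and $|\operatorname{Im}u|\le2$, we get $R_2(u)=O((1+b+|u-a|)^2)$. Also $R_1(a+\log T)=o(1)$.

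Compare the optimal action at $T'$ with $a$, and the optimal action at $T$ with $a+\log T$. This yields

$$\kappa Tb\le R(a)\le C(b^2+T\log T). \tag{7}$$

Since $b=o(T)$, we obtain $b=O(\log T)$. Hence $R_2$ and $R_2'$ are $O(\log^2T)$ on $|u-a|\le1$. The identity $h(a)=T$ now gives

$$R_1'(a)\sim-2k^2(c-1)T.$$

Because $|R_1'(a)|\le CT^2e^{-\ell^2/4}$, it follows that $\ell=O(\sqrt{\log T})$.

Next,

$$R_1(a+z/\ell)=e^{-z}\int_{-T^{-1/2}}^\infty\varphi(\ell+t)\,e^{-zt/\ell-z^2/(2\ell^2)}\big(a+z/\ell-g(y_*-t)\big)^2dt.$$

The weight $(a-g(y_*-t))^2$ is at most $CT^2(1+t^2)$, and at least $\kappa T^2$ for $t\ge0$. We also have $\varphi(\ell+t)\le\varphi(\ell)e^{-\ell t}$ and $\ell T^{-1/2}\to0$. Therefore $R_1(a+z/\ell)/R_1(a)\to e^{-z}$ locally uniformly.

Differentiating gives $R_1'(a+z/\ell)\sim-\ell R_1(a)e^{-z}$. This proves $H_n\to H$ and $R(a)=O(T/\ell)$.

By (7), $b=O(1/\ell)$. For $x\in[T,T']$, the number $z=\ell(f(x)-a)$ therefore lies in a fixed bounded interval, on which $H_n'>0$. It solves $H_n(z)=x/T$, which proves the last assertion. ∎

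## 3 Encoder Obstruction

We need limits that retain every power of $1/T$. Fix a nonprincipal ultrafilter on the indices $n$, and understand limits and inequalities along it. A complex sequence is *moderate* if it is $O(T^C)$ for some $C$, and *negligible* if it is $O(T^{-C})$ for every $C$.

Moderate sequences modulo negligible ones form Robinson's field $K\supset\mathbb C$. It is complete for the valuation

$$\operatorname{ord}x=-\lim\frac{\log|x_n|}{\log T_n};$$

see [10]. Bounded sequences form a closed subring $\mathcal O$, and their limits define a ring homomorphism $\operatorname{st}:\mathcal O\to\mathbb C$.

A nonzero differentially algebraic function $\psi$ satisfies an equation that is *homogeneous* in $\psi,\psi',\dots$. To obtain one, clear denominators in an equation for $\psi'/\psi$.

The next lemma turns an equation for $R$ into an equation for a series built from the zeros of $M$.

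**Lemma 5.** *Assume (2). For each $J$, the function $M(y_*+z/T)$ has boundedly many zeros with $|\operatorname{Re}z|\le3T^2$ and $|\operatorname{Im}z|\le J$, and they stay away from the real axis.*

*Let $\mathcal Z\subset K$ consist of the classes of sequences of such zeros with bounded positive imaginary part. Let $d_z$ be the total multiplicity of the class $z$, and call $\eta(z)=\lim\operatorname{Im}z_n$ its height. If $R$ is differentially algebraic, then the formal series*

$$D(\theta)=\sum_{z\in\mathcal Z}d_z(d_z-2)\,e^{-z^2/(2T^2)}\,e^{z\theta} \tag{8}$$

*satisfies $P_0(D,D',\dots,D^{(r)})=0$ for a nonzero polynomial $P_0$ over $K$.*

*Proof.* We first count zeros. If $m_y(it)=0$ with $t$ real, then $\cos x\ge1-x^2/2$ gives $g'(y)\ge2T^2/t^2$. By (3), $g'=O(T^2)$ and $g''=O(T^3)$, so $|t|$ is bounded below.

If $|t|\le J$, then $g$ rises by at least $\kappa_JT$ within distance $1/T$ of $y$. Its total rise over the relevant range is $O(T)$. Hence the zeros lie in boundedly many discs of bounded radius in the $z$ plane. Jensen's formula and (3) bound their number in each disc.

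Put $S(z)=\frac d{dz}\log p(y_*+z/T)$. By (3) and the Borel–Carathéodory inequality, on $|\operatorname{Re}z|\le\frac52T^2$, $|\operatorname{Im}z|\le J+1$, the function $S$ is a bounded analytic function plus boundedly many terms $1/(z-z_j)$ from these zeros.

Since $g(y)=y+(\log p)'(y)$, Gaussian integration by parts gives

$$R=\varphi*\big(1+2(\log p)''+((\log p)')^2\big).$$

Consequently,

$$\mathcal E(\theta):=\frac{R(y_*+T\theta)}{2\pi i\,T\varphi(T\theta)}=\frac1{2\pi i}\int_{\mathbb R}e^{\theta z-z^2/(2T^2)}\big(T^{-2}+2S'+S^2\big)dz.$$

A homogeneous equation for $R$ becomes a homogeneous equation $P(\theta,\mathcal E,\dots,\mathcal E^{(r)})=0$ with moderate coefficients. The substitution is invertible over $K$, so $P\ne0$ over $K$.

Fix $J>0$ that is not a height, and fix $L>0$. Consider the disc $|\theta-iL\log T|\le T^{-2}$. Move the part $[-X,X]$ of the contour to height $J$, where $X\in[T^2,2T^2]$ is chosen so that the vertical sides stay at distance at least $1$ from the zeros. The sides and real tails are negligible, and the top contributes $O(T^{2-JL})$.

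Surround each class $z$ by a circle of radius $T^{-C}$ that separates it from the others. On this circle, up to negligible errors in the function and its derivative, $S(\zeta)$ equals $d_z/(\zeta-z)$ plus a moderate function analytic inside. Taking residues gives

$$\mathcal E(\theta)=\sum_{\eta(z)<J}e^{-z^2/(2T^2)}\big(d_z(d_z-2)\theta+a_z\big)e^{z\theta}+O(T^{2-JL}), \tag{9}$$

with $a_z\in K$ independent of $J$ and $L$. Classes beyond the vertical sides contribute only negligible terms to this sum.

Insert the finite sum into $P$ and merge exponents that are equal in $K$. By Cauchy's estimates, the result $\sum_\zeta Q_\zeta(\theta)e^{\zeta\theta}$ is $O(T^{C-JL})$ on the disc of half the radius. Here $Q_\zeta\in K[\theta]\setminus\{0\}$, and $C$ is independent of $L$. For a given $\zeta$, apply

$$(\partial_\theta-\zeta)^{\deg Q_\zeta}\prod_{\zeta'\ne\zeta}(\partial_\theta-\zeta')^{1+\deg Q_{\zeta'}}.$$

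This leaves $e^{\zeta\theta}$ times a nonzero element of $K$. Evaluation at the center gives $T^{-C'-L\eta(\zeta)-o(1)}\le T^{C'-JL}$, with $C'$ independent of $L$. Taking $L$ large shows that $\eta(\zeta)\ge J$.

Since $J$ is arbitrary, the full series in (9) solves $P=0$ formally. Its coefficient of $\theta$ is $D$. Let $P_0$ be the coefficient of the highest power of $\theta$ in $P$. By homogeneity, the terms of highest degree in $\theta$ give $P_0(D,\dots,D^{(r)})=0$. ∎

We next show that the coefficients of any such solution have valuations bounded below by a linear function of the height.

**Lemma 6.** *Let $D=\sum_{z\in Z}c_ze^{z\theta}$, with $Z\subset K$ and $c_z\in K^\times$. Let $\Gamma$ be the additive group generated by $Z$, and let $\eta:\Gamma\to\mathbb R$ be additive. Suppose that $\eta>0$ on $Z$ and that $\{z\in Z:\eta(z)\le J\}$ is finite for every $J$. If $P(D,\dots,D^{(r)})=0$ for a nonzero polynomial $P$ over $K$, then the following hold.*

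1. *$\Gamma$ is finitely generated, and $\|z\|=O(\eta(z))$ on $Z$ for any norm on $\Gamma\otimes\mathbb R$.*
2. *The $c_z$ lie in a finitely generated field on which every valuation $\nu$ trivial on $\mathbb Q$ satisfies $\nu(c_z)\ge-C_\nu\eta(z)$.*

*Proof.* Choose $P$ of least total degree. Its partial derivatives $P_j$ do not all vanish at $D$. Write

$$\sum_jP_j(D,\dots,D^{(r)})\,t^j=\sum_\zeta q_\zeta(t)e^{\zeta\theta}.$$

Choose a group order $\prec$ on $\Gamma$ refining $\eta$. Let $\zeta_0$ be least with $q_{\zeta_0}\ne0$. Put $\eta_0=\eta(\zeta_0)\ge0$ and $Z_1=\{z\in Z:\eta(z)>\eta_0+1\}$.

Expand $P$ about the finite sum over $Z\setminus Z_1$. For $z\in Z_1$, the coefficient of $e^{(z+\zeta_0)\theta}$ gives

$$q_{\zeta_0}(z)c_z=\sum_{(m,\lambda,B)}\ \sum_{\substack{z_1,\dots,z_m\in Z_1\\ \lambda+z_1+\dots+z_m=z}}B(z_1,\dots,z_m)\,c_{z_1}\cdots c_{z_m}. \tag{10}$$

The outer sum runs over a fixed finite list, in which $m\ge0$, $B$ is a polynomial, and $\eta(\lambda)\ge-\eta_0$. Truncation does not change $q_\zeta$ at heights up to $\eta_0+1$, so $\lambda\succ0$ when $m=1$. When $m\ge2$,

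$$\eta(z)-\eta_0\ge\sum_i(\eta(z_i)-\eta_0).$$

In both cases $z_i\prec z$.

Iterate (10), stopping at terms with $m=0$ and at the finitely many roots of $q_{\zeta_0}$. This writes $c_z$ as a nonempty finite sum over trees. Label each node by its $\lambda$, or by the root of $q_{\zeta_0}$ at which the iteration stopped. Then $z$ is the sum of the labels, which come from a fixed finite set. Hence $\Gamma$ is finitely generated.

The last inequality shows that each tree has at most $\eta(z)$ leaves, and therefore at most $\eta(z)$ branching nodes. It also has $O(\eta(z))$ nodes with $m=1$ and $\eta(\lambda)>0$. All other nodes have $\eta(\lambda)=0$ and $\lambda\succ0$.

Given an injective additive map $\chi:\Gamma\to\mathbb R$, take $\prec$ lexicographic in $(\eta,\chi)$. The node count gives $\chi(z)\ge-C\eta(z)$. Applying this to $\pm\chi$, for a basis of $\operatorname{Hom}(\Gamma,\mathbb R)$ consisting of injective maps, proves assertion 1.

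By assertion 1, we may replace $\eta$ by a nearby injective additive map that is comparable to it on $Z$. Every tree then has $O(\eta(z))$ nodes. Each node contributes either one of finitely many $c_{z'}$, or a quotient $B(z_1,\dots,z_m)/q_{\zeta_0}(z')$.

These numerators and denominators lie in one finite-dimensional $\mathbb Q$-space. A valuation trivial on $\mathbb Q$ takes finitely many values on that space, because nonzero elements with distinct valuations are linearly independent. This proves assertion 2. ∎

The Gaussian factor in (8) violates this bound.

**Lemma 7.** *Under (2), $R$ is not differentially algebraic.*

*Proof.* By Lemma 3 and (3), $m_{y_*}(z)$ converges locally uniformly to $\frac12e^{cz}(1+\rho(z))$, where $\rho(z)=\int e^{-tz}\mu(dt)$. Let $[t_1,t_2]$ be the convex hull of the support of $\mu$. Then $t_2<2t_1$.

We use Titchmarsh's theorem [12; 13, Lecture 17]. If the support of a nonzero finite positive measure has convex hull of length $L$, its Laplace transform has $(L/\pi+o(1))r$ zeros in $|z|\le r$, counted with multiplicity.

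Thus $1+\rho$ and $\rho'$ have zero densities $t_2/\pi$ and $(t_2-t_1)/\pi$. A zero of $1+\rho$ of order $d\ge2$ is a zero of $\rho'$ of order at least $d/2$. Since $t_2>2(t_2-t_1)$, infinitely many zeros of $1+\rho$ are simple.

By conjugation symmetry and Hurwitz's theorem, there are $z_j\in\mathcal Z\cap\mathcal O$ with $d_{z_j}=1$ and $\eta(z_j)\to\infty$.

Suppose that $R$ is differentially algebraic, and apply Lemma 6 to (8). On the finitely generated group $\Gamma_b=\Gamma\cap\mathcal O$, define

$$\beta(z,z')=e^{-zz'/(2T^2)}.$$

Its values generate a finitely generated group $\Theta\subset K^\times$, and $c_{z_j}=-\beta(z_j,z_j)$. Extend $\beta$ to a real bilinear map with values in $\Theta\otimes\mathbb R$.

Along a subsequence, $z_j/\eta(z_j)\to\xi$ in $\Gamma_b\otimes\mathbb R$, and $\operatorname{Im}\operatorname{st}\xi=1$. The homomorphism $x\mapsto\operatorname{st}(T^2(x-1))$ on $\Theta$, extended linearly, sends $\beta(\xi,\xi)$ to $-(\operatorname{st}\xi)^2/2\ne0$. So $\beta(\xi,\xi)$ is a nonzero element of $\Theta\otimes\mathbb R$.

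Enlarge the field of Lemma 6 to contain $\Theta$, and choose a normal projective model of it over $\mathbb Q$. An element of $\Theta$ with zero divisor is algebraic over $\mathbb Q$. It therefore lies in $\mathbb C$ and equals its standard part, which is $1$. Hence the divisor map is injective on $\Theta$, and also on $\Theta\otimes\mathbb R$.

The divisor of $\beta(\xi,\xi)$ is thus nonzero and has degree zero. Some prime divisor has a negative coefficient in it. The corresponding valuation $\nu$ satisfies

$$\frac{\nu(c_{z_j})}{\eta(z_j)^2}\longrightarrow\nu(\beta(\xi,\xi))<0.$$

This contradicts Lemma 6. ∎

## 4 Decoder Obstruction

Just beyond the jump, $M$ is governed by the Laplace transform of one step. The following lemma restricts the steps whose transform can satisfy a differential equation.

We use one normalization repeatedly. Given finitely many series, not all zero, whose coefficients tend to zero in $K$, divide them by a coefficient of largest modulus. All coefficients then lie in $\mathcal O$, and the standard parts are Laurent polynomials that are not all zero.

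**Lemma 8.** *Let $\hbar\in K$ have order $2$, and let $\phi(z)=z^2/2+\psi(z)$ with $\psi\in z^3\mathcal O[[z]]$. Write $e^{-\phi(z)/\hbar}=\sum b_jz^j$, put $\mathsf D=\hbar\,d/ds$, and set*

$$E(s)=\sum_{j\ge0}b_j\mathsf D^js^{-1}=\sum_{j\ge0}b_j\,j!\,(-\hbar)^js^{-j-1}.$$

*If $P(s,E,\mathsf DE,\dots,\mathsf D^rE)=0$ for a nonzero polynomial $P$ over $K$, then $\operatorname{st}\phi'$ is algebraic over $\mathbb C(z)$.*

*Proof.* Since $\operatorname{ord}b_j\ge-j$, the coefficient of $s^{-j-1}$ in $E$ has order at least $j$.

Give the monomial $xs^j$ the weight $\operatorname{ord}x+\frac34j$. Let $\mathcal B$ be the ring of two-sided Laurent series whose terms have weights tending to infinity. The least weight of a term is a valuation, and it makes $\mathcal B$ a complete domain. Let $\mathcal B_+$ be its subring of power series.

The operator $\mathsf D$ raises weight by at least $\frac54$, and $\mathsf Z=s+\mathsf D$ raises it by at least $\frac34$. The series

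$$\mathsf m=e^{-\mathsf D^2/(2\hbar)}s^{-1}=\sum_{j\ge0}(2j-1)!!\,(-\hbar)^js^{-2j-1}$$

belongs to $\mathcal B$ and satisfies $\mathsf D\mathsf m=s\mathsf m-1$.

We claim that $\mathsf m$ is transcendental over the fraction field of $\mathcal B_+$. Otherwise its normalized trace would solve the same equation in that field. After substituting $s=\sqrt\hbar\,t$ and rescaling, we would have a solution $y=\alpha A_1/A_2$ of $y'=ty-1$. Here $\alpha\in K$, and $A_1,A_2$ are normalized power series in $t$ with coefficients tending to zero. Then

$$\alpha\,(tA_1A_2-A_1'A_2+A_1A_2')=A_2^2.$$

Comparing degrees shows that the bracket has nonzero standard part, so $\alpha\in\mathcal O$. Taking standard parts gives a rational solution of $y'=ty-1$. Such a solution can have no finite pole, and no polynomial is a solution. This proves the claim.

The coefficient of $z^j$ in $e^{-\psi/\hbar}$ has order at least $-\frac23j$. Since $\frac23<\frac34$, the following series converge:

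$$E=e^{-\psi(\mathsf D)/\hbar}\mathsf m=A\mathsf m+B,\qquad A=e^{-\psi(\mathsf Z)/\hbar}1,\qquad B\in\mathcal B_+.$$

The series $A-1$ has positive weight, so $A$ is a unit of $\mathcal B_+$. Moreover, $\mathsf D^jE-(\mathsf Z^jA)\mathsf m\in\mathcal B_+$ for each $j$.

Choose $P$ of least total degree in $E,\dots,\mathsf D^rE$. Its partial derivatives $L_j$ in these variables, evaluated at $E$, are not all zero. By the claim, we may differentiate the equation with respect to $\mathsf m$. This gives

$$\sum_jL_j\,\mathsf Z^jA=0. \tag{11}$$

Put $\zeta=(\mathsf ZA)/A$, so that $\mathsf Z^jA=A\,(\zeta+\mathsf D)^j1$. From $[\mathsf D,\mathsf Z]=\hbar$ and $\mathsf D1=0$, we get $\mathsf DA=-\psi'(\mathsf Z)A$. Hence

$$\zeta=s-\psi'(\zeta+\mathsf D)1.$$

Because $\psi'=O(z^2)$, the right side is a contraction on the elements of $\mathcal B_+$ of weight at least $\frac34$. It preserves the closed subset with coefficients in $\mathcal O$. So $\zeta\in\mathcal O[[s]]$.

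Taking standard parts shows that $\operatorname{st}\zeta$ has no constant term and is the compositional inverse of $\operatorname{st}\phi'$. Finally, divide (11) by $A$, normalize the $L_j$, and take standard parts. We obtain the nontrivial relation

$$\sum_j(\operatorname{st}L_j)(\operatorname{st}\zeta)^j=0$$

with Laurent polynomial coefficients. Thus $\operatorname{st}\zeta$ and its inverse are algebraic. ∎

The step found in Lemma 4 fails this test.

**Lemma 9.** *Under (2), $g$ is not differentially algebraic.*

*Proof.* By Lemma 4, the contribution of $X_0\in[T,T']$ to $M(y)$ is

$$C_ne^{ay}\int_0^{z_n}e^{(y-a)z/\ell-T^2\Psi_n(z)}dz,$$

where $C_n>0$ is independent of $y$ and

$$\Psi_n(z)=\frac{H_n(z)^2-1}{2\sigma^2}+\frac1{T^2}\Big(\frac{z^2}{2\ell^2}-\log\frac{H_n'(z)}{H_n'(0)}\Big)\longrightarrow\Psi(z)=\frac{H(z)^2-1}{2\sigma^2}$$

locally uniformly on $\mathbb C$. Since $1<c<2$, we have $\Psi'>0$ on $[0,\infty)$ and $\Psi''(0)=(c-1)(c-2)/\sigma^2\ne0$. Set

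$$\hbar=\frac1{T^2\Psi_n''(0)},\qquad \phi(z)=\frac{\Psi_n(z)-\Psi_n'(0)z}{\Psi_n''(0)},\qquad s=\hbar\Big(\frac{y-a}\ell-T^2\Psi_n'(0)\Big).$$

The exponent becomes $(sz-\phi(z))/\hbar$. The observation $y=(c+\varepsilon)T$ corresponds to a point $s_1$ with $\operatorname{st}s_1=1/(2-c)$.

Put $\mathcal F(s)=-M(y)/(\hbar C_ne^{ay})$. By Lemma 3(3) and (3), for every $j$,

$$\mathsf D^j\mathcal F(s_1)=-\frac1\hbar\int_0^{z_n}z^je^{(s_1z-\phi(z))/\hbar}dz\qquad\text{in }K.$$

The exponent is at most $-\kappa T^2z$, so the range $z>T^{-3/2}$ is negligible. On the remaining range, Cauchy's estimate on $|z|=1/T$ gives

$$e^{-\phi(z)/\hbar}=\sum_{i<m}b_iz^i+O((Tz)^m).$$

The remainder contributes $O(T^{-m})$. Since $-\hbar^{-1}\int_0^\infty z^ie^{sz/\hbar}dz=\mathsf D^is^{-1}$ when $s/\hbar<0$, we obtain

$$\mathsf D^j\mathcal F(s_1)=\mathsf D^jE(s_1)\qquad\text{in }K\text{ for all }j, \tag{12}$$

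where $E$ is the series of Lemma 8.

Suppose that $g=M'/M$ is differentially algebraic. A homogeneous equation for $M$ transforms, by a substitution invertible over $K$, into an equation $P(s,\mathcal F,\dots,\mathsf D^r\mathcal F)=0$ with $P\ne0$ over $K$.

By (12), the series $\Pi=P(s,E,\dots,\mathsf D^rE)$ and all its derivatives vanish at $s_1$. If $\Pi\ne0$, normalizing it would give a nonzero Laurent polynomial vanishing to infinite order at $1/(2-c)$. Therefore $\Pi=0$.

Lemma 8 now shows that $\Psi'$ is algebraic. But $\Psi'$ is a nonconstant polynomial in $e^{-z}$, a contradiction. ∎

The two obstructions combine into the main result.

**Theorem 1.** *Let $\sigma>\frac12$ and $0<k\le k_d(\sigma)$. For every optimal pair $(f,g)$, in the versions of Lemma 1, none of the functions $f$, $g$ and $h$ is differentially algebraic on any nonempty open interval.*

*Proof.* An equation for $g$ or $h$ on an interval holds on all of $\mathbb R$ by analyticity. The assertion for $g$ is then Lemma 9. The assertion for $h$ follows from Lemma 7, because $R'(u)=2k^2(h(u)-u)$.

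Suppose that $f$ satisfies an equation on an interval. There it is continuous, and $h\circ f$ is the identity. On a subinterval, $f$ is therefore an analytic local inverse of $h$. Inversion preserves differential algebraicity, which contradicts the assertion for $h$. ∎

To allow quantizers and case distinctions, we state the conclusion for piecewise formulas.

**Definition 1.** A policy is *piecewise differentially algebraic* if countably many open intervals cover almost all of $\mathbb R$, and on each of them the policy is analytic and differentially algebraic. The equation may depend on the interval.

**Corollary 1.** *Under (2), a piecewise differentially algebraic policy differs almost everywhere from every optimal encoder and every optimal decoder. Any pair containing such a policy is strictly suboptimal.*

*Proof.* Suppose that an analytic piece $\psi$ agrees with $g$ or $f$ on a set of positive measure. The identity theorem gives $\psi=g$ or $h\circ\psi=\mathrm{id}$ on its interval. Either conclusion contradicts Theorem 1. ∎

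## 5 Conclusions

For every $\sigma>\frac12$ and $0<k\le k_d(\sigma)$, the obstruction found by Lu and Li can be strengthened to one that applies to both controllers on every interval. No algebraic differential equation describes any part of either optimal policy. In particular, the optimal encoder at Witsenhausen's original parameters cannot be obtained by inverting an elementary function, or any other differentially algebraic one.

The restriction on $k$ enters only through Lemma 3, so Theorem 1 holds for any optimal pair satisfying the conclusions of that lemma. Whether the theorem extends to all $k<k_c(\sigma)$ remains open.
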